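# Gradually Releasing Private Data with Two Running Minima

Claude

*Autonomous unpublished manuscript*

## 1 Background and Problem Motivation

A system that publishes statistics of personal data may have to revise its privacy budget after the first answer is out. That answer may prove too noisy, or a buyer may pay for a better one. Under differential privacy [1], answering again with independent noise adds the two budgets. Koufogiannis, Han, and Pappas [2] showed that correlated noise avoids this cost for identity queries on $\mathbb{R}^n$, under the metric version of differential privacy [3] with the $l_1$-norm. Their mechanism pays only for the latest response, and every response has the least mean-squared error that oblivious additive noise can achieve at its privacy level.

The proof appears in the full version [4]. It finds the marginals of an explicit density by piecewise integration, checks privacy by differentiating the singular and continuous parts, and then treats higher dimensions and further rounds. Optimality is imported from [5], where it follows from duality for an infinite-dimensional linear program.

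The mechanism was later applied to accuracy-constrained learning in [6] and represented through Poisson jumps in [7]. The shortest treatment we know is that of Andersson, Retschmeier, Nelson, and Pagh [8]. They prove a convolution identity for Laplace distributions with characteristic functions, and use it to build the responses from the last to the first. Privacy then follows from the Laplace mechanism by post-processing, and the actual order of release is recovered by conditional sampling. A lower bound on the error must be supplied separately. In both [4] and [8], the guarantees rest on the exact evaluation of a convolution.

In this note, we prove the theorems of [2] without that evaluation. We generate the noise, in the order of its release, as the difference of two running minima of exponential variables. Privacy is then a single application of memorylessness, for all dimensions and numbers of rounds at once. Optimality follows by comparing a sum of two variances with the privacy constraint on two half-lines. These arguments require no joint density, transform, time reversal, or duality, and they do not even identify the noise as Laplace. A last step, on which neither guarantee depends, shows that the noise has exactly the distribution stated in [2].

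Several ingredients are known. The difference of two independent exponential variables of equal rate is Laplace [9]. Markov chains built from exponential minima were studied by Tavares [10], and Chernick, Daley, and Littlejohn [11] related them by time reversal to chains built from sums. The additive decomposition of exponential noise also appears in [8]. Awan and Ramasethu [12] prove anti-concentration and stochastic dominance results for additive noise under $f$-differential privacy. The tail bound in part 2 of our proof is of this kind; we prove it directly but do not claim it as new. To our knowledge, the construction of the mechanism from minima and the resulting privacy argument are new.

## 2 Main Results

A mechanism $Q$ with inputs in $\mathbb{R}^n$ is *$\epsilon$-private* if, for all inputs $u,u'$ and all Borel sets $S$ of responses,

$$\mathbb{P}(Qu\in S)\ \ge\ e^{-\epsilon\|u-u'\|_1}\,\mathbb{P}(Qu'\in S). \tag{1}$$

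It uses *oblivious additive noise* if $Qu=u+V$, where the distribution of $V$ does not depend on $u$. Its mean-squared error is then $\mathbb{E}\|V\|_2^2$. For privacy levels $0<\epsilon_1\le\dots\le\epsilon_m$, the goal in [2] is a family $Q_iu=u+V_i$ of such mechanisms with two properties, for every $i$:

- **Privacy.** The mechanism $(Q_1,\dots,Q_i)$, and hence $Q_i$ alone, is $\epsilon_i$-private.
- **Optimality.** No $\epsilon_i$-private mechanism with oblivious additive noise has smaller mean-squared error than $Q_i$.

The competing noise may have any distribution. We assume neither a density nor symmetry nor independent coordinates.

Write $l_\epsilon(x)=\frac{\epsilon}{2}e^{-\epsilon|x|}$ for the Laplace density and $\delta$ for the unit mass at zero. The first theorem concerns a single relaxation.

**Theorem 1** ([2]). *Let $0<\epsilon_1\le\epsilon_2$. Let the $n$ coordinates of $(V_1,V_2)$ be independent pairs, each with distribution*

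$$l_{\epsilon_1,\epsilon_2}(x,y)=\frac{\epsilon_1^2}{2\epsilon_2}e^{-\epsilon_2|y|}\,\delta(x-y)+\frac{\epsilon_1(\epsilon_2^2-\epsilon_1^2)}{4\epsilon_2}e^{-\epsilon_1|x-y|-\epsilon_2|y|}. \tag{2}$$

*Then $Q_1,Q_2$ have the privacy and optimality properties above.*

The second theorem allows any finite number of relaxations. We state it in every dimension, so that Theorem 1 is the case $m=2$.

**Theorem 2** ([2], [4]). *Let $0<\epsilon_1\le\dots\le\epsilon_m$. Let the $n$ coordinates of $(V_1,\dots,V_m)$ be independent $m$-tuples, each with distribution*

$$l_{\epsilon_1,\dots,\epsilon_m}(v_1,\dots,v_m)=l_{\epsilon_1}(v_1)\prod_{i=1}^{m-1}\frac{l_{\epsilon_i,\epsilon_{i+1}}(v_i,v_{i+1})}{l_{\epsilon_i}(v_i)}. \tag{3}$$

*Then $Q_1,\dots,Q_m$ have the privacy and optimality properties above, and $\mathbb{E}\|V_i\|_2^2=2n/\epsilon_i^2$.*

*Proof.* An exponential variable $A$ of rate $\lambda\ge0$ satisfies $\mathbb{P}(A>t)=e^{-\lambda t}$ for $t\geq 0$, with rate zero meaning $A=\infty$. It is memoryless: given $A>t$, it is distributed as $A+t$.

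Set $\epsilon_0=0$. For $k=1,\dots,m$, take $n$-dimensional vectors $A_k,B_k$ whose entries are exponential of rate $\epsilon_k-\epsilon_{k-1}$, with all $2mn$ entries independent. Reading minima and inequalities entrywise, define

$$X_i=\min(A_1,\dots,A_i),\qquad Y_i=\min(B_1,\dots,B_i),\qquad V_i=X_i-Y_i. \tag{4}$$

An entry of $X_i$ or $Y_i$ exceeds $t$ with probability $\prod_{k\le i}e^{-(\epsilon_k-\epsilon_{k-1})t}=e^{-\epsilon_it}$, so it is exponential of rate $\epsilon_i$. We show that the noise (4) has both properties, and then that its distribution is (3).

**1. Privacy.** Split $u'-u=h^+-h^-$ into its positive and negative parts. The event

$$E=\{X_i>h^+,\ Y_i>h^-\}=\{A_k>h^+,\ B_k>h^-\ \text{ for all }k\le i\}$$

has probability $e^{-\epsilon_i\|u-u'\|_1}$. By independence and memorylessness, given $E$ the family $(A_k,B_k)_{k\le i}$ is distributed as $(A_k+h^+,B_k+h^-)_{k\le i}$. This shift adds $u'-u$ to each of $V_1,\dots,V_i$. Thus, given $E$, the first $i$ responses to $u$ are distributed as the first $i$ responses to $u'$, and

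$$\mathbb{P}\big((u+V_k)_{k\le i}\in S\big)\ \ge\ \mathbb{P}(E)\,\mathbb{P}\big((u'+V_k)_{k\le i}\in S\big).$$

This is (1) with $\epsilon=\epsilon_i$.

**2. Optimality.** Each entry of $V_i$ is the difference of two independent exponential variables of rate $\epsilon_i$. It has mean zero and variance $2/\epsilon_i^2$, so $\mathbb{E}\|V_i\|_2^2=2n/\epsilon_i^2$.

Now let $u\mapsto u+V$ be any $\epsilon$-private mechanism with oblivious noise, and let $N$ be the $j$-th entry of $V$. For $t\ge0$, apply (1) with $u=0$ and $u'=\pm te_j$, where $e_j$ is the $j$-th unit vector:

$$\mathbb{P}(N\ge t)\ge e^{-\epsilon t}\,\mathbb{P}(N\ge0),\qquad \mathbb{P}(N<-t)\ge e^{-\epsilon t}\,\mathbb{P}(N<0).$$

Adding these gives $\mathbb{P}(|N|\ge t)\ge e^{-\epsilon t}$. Hence

$$\mathbb{E}N^2=\int_0^\infty 2t\,\mathbb{P}(|N|\ge t)\,dt\ \ge\ \frac{2}{\epsilon^2},$$

and summing over $j$ gives $\mathbb{E}\|V\|_2^2\ge 2n/\epsilon^2$.

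**3. The closed form.** The coordinates in (4) are independent, so take $n=1$. Put

$$\kappa_i=\frac{\epsilon_i^2}{\epsilon_{i+1}^2}\,\delta+\Big(1-\frac{\epsilon_i^2}{\epsilon_{i+1}^2}\Big)\,l_{\epsilon_i}.$$

Formula (2) reads $l_{\epsilon_i,\epsilon_{i+1}}(x,y)=\kappa_i(x-y)\,l_{\epsilon_{i+1}}(y)$, so (3) telescopes to $l_{\epsilon_m}(v_m)\prod_{i<m}\kappa_i(v_i-v_{i+1})$. We must therefore show that

$$V_1-V_2,\ \dots,\ V_{m-1}-V_m,\ V_m \tag{5}$$

are independent, with distributions $\kappa_1,\dots,\kappa_{m-1},l_{\epsilon_m}$.

Let $D_i=X_i-X_{i+1}=\max(X_i-A_{i+1},0)$. The list (5) is the difference of two independent copies of $(D_1,\dots,D_{m-1},X_m)$. As in part 1, conditioning on $X_i>t$ shifts all of $X_1,\dots,X_i$ by $t$ in distribution, which leaves their differences unchanged. So $X_i$ is independent of $(D_1,\dots,D_{i-1})$. The same holds for $D_i$, a function of $X_i$ and the fresh variable $A_{i+1}$. Each of $D_1,\dots,D_{m-1},X_m$ is thus independent of the vector of its predecessors, and the variables (5) are independent.

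It remains to find their distributions. For $t\ge0$,

$$\mathbb{P}(D_i>t)=\mathbb{E}\,e^{-\epsilon_i(t+A_{i+1})}=\Big(1-\frac{\epsilon_i}{\epsilon_{i+1}}\Big)e^{-\epsilon_it}.$$

If $Z,Z'\ge0$ are independent and both have tail $(1-r)e^{-at}$, then

$$\mathbb{P}(Z-Z'>t)=(1-r)e^{-at}\,\mathbb{E}\,e^{-aZ'}=(1-r)e^{-at}\Big(r+\frac{1-r}{2}\Big)=\frac{1-r^2}{2}\,e^{-at}.$$

By symmetry, $Z-Z'$ has distribution $r^2\delta+(1-r^2)\,l_a$. Taking $Z=D_i$, for which $r=\epsilon_i/\epsilon_{i+1}$, gives $V_i-V_{i+1}\sim\kappa_i$. Taking $Z=X_i$, for which $r=0$, gives $V_i\sim l_{\epsilon_i}$ for every $i$, including $i=m$. $\square$

The structural properties noted in [2] follow as well. By part 3, the pair $(V_i,V_{i+1})$ has distribution $l_{\epsilon_i,\epsilon_{i+1}}$ in each coordinate, with first marginal $l_{\epsilon_i}$. The ratios in (3) are therefore transition probabilities, and the noise is a Markov chain. The chain is lazy: in a given coordinate, each of the two minima survives a relaxation with probability $\epsilon_i/\epsilon_{i+1}$, which explains the square in $\kappa_i$.

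Finally, (4) is itself an online algorithm. The data owner keeps the current pair $(X,Y)$ secret. To relax the level from $\epsilon$ to $\epsilon'$, she draws fresh vectors $A,B$ with independent exponential entries of rate $\epsilon'-\epsilon$, replaces $(X,Y)$ by $(\min(X,A),\min(Y,B))$, and publishes $u+X-Y$. This stores two vectors where the Markov description stores one. In return, no conditional distribution has to be derived or sampled. As in [2], the later privacy levels need not be known when a response is produced.
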